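# Smooth cuts on a manifold: sharp sample complexity in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Narayanan and Niyogi bounded the number of samples after which empirical and true risks are close for all smooth cuts of a $d$-dimensional manifold. We determine the worst-case value of this number up to a factor $C^d$, with $C$ universal, jointly in the dimension, volume, density bound, accuracy and confidence. We do the same for the number of samples needed to learn a cut, which turns out to be smaller by a factor superexponential in $d$. On a sphere, at fixed accuracy, uniform convergence needs $d^{\Omega(d)}$ samples, while a linear program learns from polynomially many. The main tool is an approximation of smooth cuts by signs of combinations of Laplace–Beltrami eigenfunctions.

## 1 Introduction

When data lie on a submanifold of Euclidean space, one hopes to pay for its intrinsic dimension only. That dimension need not be small, so it matters how it enters the cost of learning. We study this for classification with a smooth decision boundary, in the model of Narayanan and Niyogi [15].

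**Definition 1 (Reach)** *The reach of a compact submanifold of $\mathbb R^m$ is the largest $\tau$ such that every point at distance less than $\tau$ from it has a unique nearest point on it. The condition number is $1/\tau$.*

Let $\mathcal M\subset\mathbb R^m$ be a smooth compact submanifold without boundary, of dimension $d\ge2$, volume $V$ and reach at least $\kappa$. It need not be connected. Let $\mu$ be its uniform probability measure.

**Definition 2 (Smooth cuts)** *The class $\mathcal C_\tau$ consists of the closed sets $S\subseteq\mathcal M$ whose boundary $\partial S$ in $\mathcal M$ is empty or is a smooth closed $(d-1)$-dimensional submanifold of $\mathbb R^m$ of reach at least $\tau$. We identify sets with their indicators.*

The data have density at most $\rho\ge1$ with respect to $\mu$, and $\epsilon$ is the accuracy. Put
$$\sigma=\min(\tau,\kappa),\qquad v=V/\sigma^d,\qquad T=\rho/\epsilon .$$

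The main theorem of [15] gives uniform convergence of relative deviations over $\mathcal C_\tau$. For a fixed manifold, its sample size is of order $\rho^d\epsilon^{-(d+2)}\ln T$. In Euclidean space of fixed dimension, the right power of $\epsilon$ for twice differentiable boundaries is known to be $\epsilon^{-(d+1)/2}$. This goes back to Dudley's entropy bound [6] and to Mammen and Tsybakov [13]; see Petersen and Voigtlaender [18] for noiseless classification. These results leave the dependence on $d$ unspecified. In Gaussian space, Klivans, O'Donnell and Servedio [11] learn sets of bounded surface area with polynomials of degree $O(1/\epsilon^2)$, and nearly the same degree suffices in the agnostic case [17].

**Question:** As functions of all the parameters, including $d$, how many samples does uniform convergence over $\mathcal C_\tau$ require, and how many does learning require?

We prove the following. Each $\Theta$ hides only universal constants, and items 1 and 2 concern the worst manifold with given $d$ and $v$.

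1. Uniform convergence in the sense of [15] has sample complexity
$$\frac1\epsilon\Big[v\,\big(\Theta(d^{3/2}T)\big)^{\frac{d-1}2}+\Theta\big(\ln\tfrac1\delta\big)\Big].$$

2. Learning has sample complexity
$$\frac1\epsilon\Big[v\,\big(\Theta(d+T)\big)^{\frac{d-1}2}+\Theta\big(\ln\tfrac1\delta\big)\Big].$$
For $T\ge d$, the leading term is thus smaller by a factor $(\Theta(d))^{3(d-1)/4}$ than any uniform convergence theorem for $\mathcal C_\tau$ could give.

3. On every $\mathcal M$, every cut agrees, outside a set of measure $O(d/(\sigma^2\lambda))$, with the sign of a combination of eigenfunctions with eigenvalues at most $\lambda$. This leads to a learner based on linear programming.

4. On the unit sphere with $\tau=1/2$, $T\le d$ and constant confidence, learning has sample complexity $(2d/T)^{\Theta(T)}$. Uniform convergence needs at least $d^{(d-1)/4}$ samples.

## 2 Preliminaries

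The letters $c,C$ denote positive universal constants that may change from line to line. Since $d\ge2$, factors such as $C^d$ and $d^{C}$ can be absorbed into $C^{(d-1)/2}$, and we do this without comment. Throughout, $\epsilon,\delta\in(0,1/2]$.

**Definition 3 (Risk)** *Let $(X,Y)\in\mathcal M\times\{0,1\}$ be random, and let the law $\mathcal P$ of $X$ satisfy $\mathcal P\le\rho\mu$. The risk of a classifier $\alpha$ is $R(\alpha)=\mathbb P[\alpha(X)\ne Y]$. Its empirical risk $R_{emp}(\alpha)$ is its error frequency on $\ell$ independent copies of $(X,Y)$. We write $R^*=\inf_{\mathcal C_\tau}R$.*

**Definition 4 (Sample complexities)** *Let $\ell_{\rm unif}$ be the least $\ell$ such that, for all such distributions,*
$$\mathbb P\Big[\exists\,\alpha\in\mathcal C_\tau:\ R(\alpha)-R_{emp}(\alpha)>\sqrt{\epsilon R(\alpha)}\Big]\le\delta. \tag{1}$$
*Let $\ell_{\rm learn}$ be the least $\ell$ for which some rule has risk at most $\epsilon$, with probability at least $1-\delta$, whenever the labels are given by a member of $\mathcal C_\tau$. The rule may know $\mathcal M$ and the parameters, but not $\mathcal P$.*

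Inequality (1) is the conclusion of [15, Theorem 7].

For a compact manifold $\mathcal X$, let $E_{\mathcal X}(\lambda)$ be the span of the eigenfunctions of $-\Delta$ with eigenvalues at most $\lambda$. Let $N_{\mathcal X}(\lambda)$ be its dimension.

We use the following geometric facts about a closed $k$-dimensional submanifold $\mathcal X\subset\mathbb R^m$.

* **(G1)** Its reach is at least $\tau$ if and only if $\operatorname{dist}(y-x,T_x\mathcal X)\le|y-x|^2/(2\tau)$ for all $x,y\in\mathcal X$ [7, Theorem 4.18].
* **(G2)** If the reach is at least $1$, the second fundamental form has norm at most $1$, the sectional curvatures lie in $[-2,1]$, and the injectivity radius is at least $\pi$ [1, Proposition A.1]. Points with $|x-y|\le1/2$ are at geodesic distance at most $2|x-y|$ [16, Proposition 6.3].
* **(G3)** In that case, by Günther's inequality, geodesic balls of radius $r\le1$ have volume at least $(cr/\sqrt k)^k$. Hence $\mathcal X$ has an $r$-net of at most $\operatorname{vol}(\mathcal X)(C\sqrt k/r)^k$ points.

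We also use three probabilistic facts.

* **(P1)** If an event of probability $p$ has frequency $\hat p$ in $\ell$ trials, then $\mathbb P[|\sqrt{\hat p}-\sqrt p|>\gamma]\le2e^{-\ell\gamma^2}$. This follows from Chernoff's bound, since relative entropy dominates squared Hellinger distance.
* **(P2)** As $p$ ranges over an $N$-dimensional space of functions, the sets $\{p>0\}$ form a class of VC dimension at most $N$. For $\eta\le1$, this class has an $\eta$-cover in $L^1(\mu)$ of size $\exp(CN\ln(2/\eta))$ [8]. It satisfies (1), in place of $\mathcal C_\tau$, when $\ell\ge C(N\ln\frac2\epsilon+\ln\frac1\delta)/\epsilon$ [19, Chapter 4].
* **(P3)** A $K$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\mathbb P[F\le\mathbb EF-t]\le e^{-t^2/(2K^2)}$. Suppose a centered Gaussian process is indexed by a subset of a ball of radius $r$ in $\mathbb R^n$, is $K$-Lipschitz as a map into $L^2$, and vanishes at some index. Then its expected absolute supremum is at most $CKr\sqrt n$, by the Sudakov–Fernique inequality. See [4].

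### 2.1 Remarks

We do not claim the exponent of $\epsilon$ as new. The contribution is the matching dependence on all parameters, the separation of learning from uniform convergence, and the spectral approximation. Qualitative uniform convergence for sets of positive reach is studied in [5].

Our lower bounds are proved on spheres and disjoint unions of spheres. By (G3), these realize every possible $v$ up to a factor $C^d$. A particular manifold may be easier.

The constant in [15, Theorem 7] is stated to be universal, but it must depend on $d$. On the unit sphere, with $\tau=1/2$, $\rho=1$ and fixed small $\epsilon,\delta$, the sample size given there is at most exponential in $d$. Lemma 8 below shows that (1) fails for every $\ell\le d^{(d-1)/4}$.

Several techniques are borrowed. Learning from a finite net is due to Benedek and Itai [2]. Section 3.3 adapts the classical coding of a smooth function by its values and gradients, as used in [6]. The operator in Lemma 7 is Bernard's symmetric form [3] of Lasry–Lions regularization [12]. Lemma 8 is a fooling-function argument in the spirit of [9]. The computation in Lemma 13 is the one behind Huisken's monotonicity formula [10]. Heat kernel bounds on eigenvalue counts were used for regression on manifolds in [14].

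## 3 Learning Smooth Class Boundaries

**Notation 1** *For $b>0$, let*
$$H_{\rm unif}(b)=v\,(b\,d^{3/2}T)^{\frac{d-1}2},\qquad H_{\rm learn}(b)=v\,\big(b(d+T)\big)^{\frac{d-1}2}.$$
*Let $\mathcal M_q$ be a union of $q$ unit $d$-spheres in $\mathbb R^{d+1}$ at mutual distances at least $2$, so that its reach is $1$. Let $\epsilon_0>0$ be a sufficiently small universal constant.*

We can now state the main result.

**Theorem 5**

*(a) On every $\mathcal M$, inequality (1) holds whenever $\ell\ge C\big(H_{\rm unif}(C)+\ln\frac1\delta\big)/\epsilon$.*

*(b) On every $\mathcal M$ there is a finite class $\mathcal H\subseteq\mathcal C_\tau$, independent of the distribution, with the following property. If $\ell\ge C\big(H_{\rm learn}(C)+\ln\frac1\delta\big)/\epsilon$, then with probability at least $1-\delta$ every minimizer $\hat\alpha$ of $R_{emp}$ over $\mathcal H$ satisfies*
$$R(\hat\alpha)\le R^*+\sqrt{\epsilon R^*}+\epsilon .$$
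*The same holds with $H_{\rm learn}(C)$ replaced by $N_{\mathcal M}(CdT/\sigma^2)\ln(2T)$.*

*(c) Let $\mathcal M=\mathcal M_q$, $\kappa=1$ and $\tau=1/2$. For all $d\ge2$, $q\ge1$, $\rho\ge1$, $\epsilon\le\epsilon_0$ and $\delta\le1/4$,*
$$\ell_{\rm unif}\ge c\,\frac{H_{\rm unif}(c)+\ln\frac1\delta}{\epsilon},\qquad \ell_{\rm learn}\ge c\,\frac{H_{\rm learn}(c)+\ln\frac1\delta}{\epsilon}.$$

**Proof:** Parts (a) and (b) rest on the entropy bounds of Theorem 10. Part (c) rests on Lemmas 8 and 9.

(a) Apply Theorem 10(a) with $\eta=1/(4T)$. For each cell, let $F$ be the event that $X$ lies outside the exceptional set and the common value of the cell at $X$ differs from $Y$. Let $p$ and $\hat p$ be the probability and frequency of $F$. Every $\alpha$ in the cell satisfies
$$p\le R(\alpha)\le p+\epsilon/4,\qquad R_{emp}(\alpha)\ge\hat p.$$
By (P1) with $\gamma=\sqrt\epsilon/8$ and a union bound, with probability at least $1-\delta$ we have $p-\hat p\le2\gamma\sqrt p$ for all cells. Then $R-R_{emp}\le\epsilon/4+\sqrt{\epsilon R}/4$ on all of $\mathcal C_\tau$. This is at most $\sqrt{\epsilon R}$ when $R\ge\epsilon$. When $R<\epsilon$, use $R-R_{emp}\le R\le\sqrt{\epsilon R}$.

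(b) Let $\mathcal H$ be the net of Theorem 10(b) with $\eta=1/(16T)$. Then $\min_{\mathcal H}R\le R^*+\epsilon/16$. By (P1) and a union bound, with probability at least $1-\delta$ we have $|\sqrt{R_{emp}}-\sqrt R|\le\sqrt\epsilon/8$ on $\mathcal H$. Hence $\sqrt{R(\hat\alpha)}\le\sqrt{R^*}+\sqrt\epsilon/2$, and squaring gives the claim.

(c) The unit sphere has volume at most $(C/d)^{d/2}$, so $q\ge v(cd)^{(d-1)/2}$. Lemma 8 now gives the bound on $\ell_{\rm unif}$ and both confidence terms. In Lemma 9 take
$$k=\lfloor c_1\min(T,\sqrt{dT})\rfloor, \tag{2}$$
with $c_1\le1/2$ a small universal constant. This is admissible, because $k(k+d-2)/(d-1)\le k+2k^2/d\le3c_1T$, and because $k\ge1$ when $\epsilon_0$ is small. Finally,
$$\binom{d-1+k}{k}\ge\Big(1+\frac kd\Big)^{d-1}\ge\Big(c\,\frac{d+T}{d}\Big)^{\frac{d-1}2}.\qquad\blacksquare$$

**Corollary 6** *On the unit sphere, with $\tau=1/2$, $\delta=1/4$, $\epsilon\le\epsilon_0$ and $T\le d$,*
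$$(2d/T)^{cT}\le\ell_{\rm learn}\le(2d/T)^{CT},\qquad \ell_{\rm unif}\ge d^{(d-1)/4}.$$

**Proof:** Harmonics of degree $j$ have eigenvalue $j(j+d-1)\ge jd$. So the eigenspace in Theorem 5(b) consists of polynomials of degree at most $n=\lceil CT\rceil$. Its dimension is at most $\binom{d+1+n}{n}\le(3ed/T)^n$. Since $1/\epsilon\le T$, the upper bound follows.

With $k$ as in (2), the number $D=\binom{d-1+k}{k}$ is at least $d$ and at least $(d/k)^k$. Lemma 9 gives $\ell_{\rm learn}\ge D/\sqrt d\ge\sqrt D\ge(2d/T)^{k/2}$. The last claim follows from Lemma 8. ∎

We turn to the lower bounds. On each sphere of $\mathcal M_q$, use coordinates $(x,z)\in\mathbb R^d\times\mathbb R$ centered at its center. Under $\mu$, the index of the sphere, the direction $x/|x|$ and the height $z$ are independent. The density of $z$ is proportional to $(1-z^2)^{(d-2)/2}$. It is at most $C\sqrt d$ everywhere, and at least $c\sqrt d$ for $|z|\le1/\sqrt d$.

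Choose $h$ so that the union of bands $A=\{|z|\le h\}$ has $\mu(A)=1000/T$. For $\epsilon\le\epsilon_0$,
$$\frac{c}{T\sqrt d}\le h\le\frac{C}{T\sqrt d}. \tag{3}$$
Let $\mathcal P$ have density $\rho$ on $A$ and constant density elsewhere. Then $\mathcal P\le\rho\mu$ and $\mathcal P(A)=1000\epsilon$.

The next lemma produces cuts with no loss depending on the dimension. Call $x$ *good* for $u:\mathbb R^d\to\mathbb R$ if there is a vector $w$ such that
$$|u(y)-u(x)-w\cdot(y-x)|\le|y-x|^2/16\quad\text{for all }y.$$

**Lemma 7** *Let $u$ be Lipschitz, with values in a closed interval $I\subseteq[-\frac1{16},\frac1{16}]$, and let $\gamma>0$. There is a smooth $\tilde u:\mathbb R^d\to I$ such that $|\tilde u-u|\le\gamma$ at all good points and the subset $\{z\ge\tilde u(x)\}$ of the unit sphere belongs to $\mathcal C_{1/2}$. Choosing one such set on each sphere gives a member of $\mathcal C_{1/2}$ on $\mathcal M_q$.*

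**Proof:** Define
$$Q_tu(x)=\inf_y\Big(u(y)+\frac{|x-y|^2}{2t}\Big),\qquad Q_t^*u=-Q_t(-u),\qquad \bar u=Q_4^*Q_8Q_4^*u.$$
The theorem of Lasry and Lions [12] says that $Q_t^*Q_{2t}$ maps bounded uniformly continuous functions to functions with $1/t$-Lipschitz gradient. So $\nabla\bar u$ is $\frac14$-Lipschitz.

The map $u\mapsto\bar u$ preserves order, fixes constants, and commutes with translations and with adding constants. It also fixes $\pm|x|^2/16$. Indeed, on functions $|x|^2/(2b)$ its three steps act by $b=8\to4\to12\to8$ and by $b=-8\to-12\to-4\to-8$. Thus it fixes the two paraboloids that enclose $u$ and touch it at a good point. Hence $\bar u=u$ at good points, and $\bar u$ takes values in $I$.

Since $\bar u$ oscillates by at most $\frac18$, we have $|\nabla\bar u|^2\le2\cdot\frac14\cdot\frac18=\frac1{16}$. Let $\tilde u$ be the mollification of $\bar u$ at radius $\gamma$. It obeys the same bounds.

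Let $p,p'$ be points of the sphere with $z=\tilde u(x)$, and let $n=(-\nabla\tilde u,1)$ at $p$. We have $|p|=1\le|n|$ and $|p\cdot n|\le\frac12$, so the Gram matrix of $p,n$ has eigenvalues at least $\frac12$. The boundary is therefore smooth, with normal space spanned by $p$ and $n$. Moreover,
$$|(p'-p)\cdot p|=|p'-p|^2/2,\qquad |(p'-p)\cdot n|\le|p'-p|^2/8.$$
So the normal component of $p'-p$ has length at most $|p'-p|^2$. For points on different spheres this is trivial, as $|p'-p|\ge1$. Now apply (G1). ∎

**Lemma 8** *In the setting of Theorem 5(c), inequality (1) fails for every $\ell\le q(c\sqrt d\,T)^{(d-1)/2}/\epsilon$. Moreover, both $\ell_{\rm unif}$ and $\ell_{\rm learn}$ are at least $c\ln(1/\delta)/\epsilon$.*

**Proof:** Label the data by $\{z\ge-h\}$. On a given sphere, let $Z$ be the set of $x$-coordinates of the sample points in $A$. Put $r=\sqrt{32h}$ and
$$u(x)=-h+2h\min\big(1,(\operatorname{dist}(x,Z)/r-1)_+\big).$$
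This function equals $-h$ within distance $r$ of $Z$. It equals $h$ within distance $r$ of any $x$ with $\operatorname{dist}(x,Z)\ge3r$. As $2h=r^2/16$, all such $x$ and all points of $Z$ are good.

Apply Lemma 7 with $I=[-h,h]$ on each sphere, and call the resulting cut $\alpha$. Almost surely no sample point has $z=-h$, so $R_{emp}(\alpha)=0$ for small enough $\gamma\le h$. On the other hand, $\alpha$ errs at every point of $A$ with $z<0$ and $\operatorname{dist}(x,Z)\ge3r$.

A ball of radius $3r$ covers at most a fraction $(6r)^{d-1}$ of any sphere of radius at least $1/2$ in $\mathbb R^d$, by monotonicity of the surface area of convex bodies. With probability at least $1/2$, at most $2000\epsilon\ell$ samples lie in $A$. By (3), the hypothesis on $\ell$ gives $2000\epsilon\ell(6r)^{d-1}\le q/2$. On this event $R(\alpha)\ge\mathcal P(A)/4>\epsilon$, so (1) fails.

For the second claim, the cuts $\{z\ge h\}$ and $\{z\ge-h\}$ differ, up to a null set, exactly on $A$. With probability $(1-1000\epsilon)^\ell$ no sample lies in $A$. In that case the event in (1) occurs, and no rule can distinguish the two targets. So either guarantee requires $\frac12(1-1000\epsilon)^\ell\le\delta$. ∎

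**Lemma 9** *There is a universal $c_0>0$ such that, in the setting of Theorem 5(c), every integer $k\ge1$ with $\beta:=k(k+d-2)/(d-1)\le c_0T$ satisfies*
$$\ell_{\rm learn}\ge\frac{c\,q}{\epsilon\sqrt d}\binom{d-1+k}{k}.$$

**Proof:** We perturb the equators by random spherical harmonics.

*A random function.* Let $Y_1,\dots,Y_D$ be an orthonormal basis, for the uniform probability measure, of the harmonics of degree at most $k$ on $\mathbb S^{d-1}$. Then $D\ge\binom{d-1+k}{k}$. Put $\Phi=D^{-1/2}(Y_1,\dots,Y_D)$.

By the addition formula, $\Phi(\theta)\cdot\Phi(\theta')=\Gamma(\theta\cdot\theta')$, where $\Gamma$ is a convex combination of the Gegenbauer polynomials $P_n$, $n\le k$, normalized by $P_n(1)=1$. Their differential equation gives
$$P_n^{(j)}(1)=\prod_{i=0}^{j-1}\frac{n(n+d-2)-i(i+d-2)}{d-1+2i}\in[0,\beta^j].$$
Let $\theta(t)$ be a curve on $\mathbb S^{d-1}$ whose first three derivatives are bounded by $C$. For $j\le3$,
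$$|\partial_t^j\Phi(\theta(t))|^2=\partial_t^j\partial_{t'}^j\Gamma(\theta(t)\cdot\theta(t'))\big|_{t'=t}\le C\beta^j.$$
Indeed, $\theta(t)\cdot\theta(t')-1$ vanishes to second order on the diagonal, so only the derivatives $\Gamma^{(i)}(1)$ with $i\le j$ contribute.

Extend $\Phi$ to $\mathbb R^d$ as $\chi(|x|)\Phi(x/|x|)$, where $\chi$ is a fixed smooth cutoff equal to $1$ on $[\frac12,2]$ and supported in $[\frac14,4]$. Differentiating along lines and polarizing gives the operator norm bounds $\|\nabla^j\Phi\|\le C\beta^{j/2}$ for $j\le3$.

Let $G=\xi\cdot\Phi$ with $\xi$ standard Gaussian, and set
$$\Omega(x)=\sup_{y\ne x}\frac{|G(y)-G(x)-\nabla G(x)\cdot(y-x)|}{|y-x|^2}.$$
We claim that
$$\mathbb E|\nabla G(x)|^2\le Cd\beta,\qquad \mathbb E\,\Omega(x)\le C\beta\sqrt d. \tag{4}$$
The first bound is immediate. For the second, dilate space by $\sqrt\beta$ to reduce to the case $\beta=1$. For $|y-x|\le1$, use Taylor's formula and apply (P3) to $(y,w)\mapsto\nabla^2G(y)[w,w]$, $|w|\le1$. This gives $C\sqrt d$. For $2^j\le|y-x|\le2^{j+1}$, apply (P3) to $G(y)-G(x)$ and use the gradient bound. This gives $C2^{-j}\sqrt d$. Summing over $j\ge0$ proves (4).

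*A random cut.* Let $u$ be $hG$ clipped to $[-\omega,\omega]$, where $\omega=C_1/T$. Suppose that
$$h\Omega(x)\le\tfrac1{16}\quad\text{and}\quad h|G(x)|+4h^2|\nabla G(x)|^2\le\omega. \tag{5}$$
The first condition makes $x$ good for $hG$. By the second, the upper enclosing paraboloid stays above $-\omega$ and the lower one stays below $\omega$. So they also enclose $u$. Thus $x$ is good for $u$, and $u(x)=hG(x)$.

By (3), (4) and Markov's inequality, (5) fails at a given $x$ with probability at most $10^{-4}$, if $c_0$ is small and $C_1$ is large. Taking $\epsilon_0$ small ensures $\omega\le1/16$.

Apply Lemma 7 with $\gamma=10^{-4}h$, using independent Gaussian vectors on the $q$ spheres. We obtain a target $S_\xi\in\mathcal C_{1/2}$, where now $\xi\in\mathbb R^{qD}$. Let $S'_\xi=\{z\ge hG(x)\}$, and let $\pi$ be $\mathcal P$ conditioned on $A$. At each point of $A$, the value $G(x)$ is standard normal. Hence $\mathbb E\,\pi(S_\xi\triangle S'_\xi)\le2\cdot10^{-4}$, and
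$$\mathbb P[\pi(S_\xi\triangle S'_\xi)>0.002]\le0.1. \tag{6}$$

*A fixed classifier rarely succeeds.* For a fixed $\alpha$, put
$$F_\alpha(\xi)=\int_{\alpha\triangle S'_\xi}\min(1,|G-z/h|)\,d\pi .$$
This is the integral over $A$ of $\min(1,(\pm(G-z/h))_+)$, with the sign determined by $\alpha$. By orthonormality, $F_\alpha$ is $(qD)^{-1/2}$-Lipschitz. Since $|z/h|\le1$ on $A$, its mean is at least $\mathbb P[G\ge2]>0.02$. By (P3), $\mathbb P[F_\alpha\le0.01]\le e^{-cqD}$.

*Counting outputs.* Labels at points with $|z|>\omega$ do not depend on $\xi$. Also $\mathcal P(|z|\le\omega)\le C\rho\omega\sqrt d\le C\epsilon\sqrt d$. So, with probability at least $0.9$, at most $n=C\epsilon\ell\sqrt d$ sample points have $|z|\le\omega$. Given such sample points and the internal randomness of the rule, at most $2^n$ outputs are possible.

An output $\alpha$ of risk at most $\epsilon$ has $\pi(\alpha\triangle S_\xi)\le0.001$. Outside the event in (6), it then has $F_\alpha\le0.003$. So the success probability, averaged over $\xi$, is at most $0.2+2^ne^{-cqD}$. For this to reach $3/4$ we need $n\ge cqD-1$. Together with the bound $\ell\ge c/\epsilon$ from Lemma 8, this proves the lemma. ∎

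It remains to prove the entropy bounds used in Theorem 5.

**Theorem 10** *Let $0<\eta\le1$.*

*(a) The class $\mathcal C_\tau$ can be partitioned into at most $\exp\big(v(Cd^{3/2}/\eta)^{(d-1)/2}\big)$ cells, so that the members of each cell agree outside a common exceptional set of $\mu$-measure at most $\eta$.*

*(b) The class $\mathcal C_\tau$ contains an $\eta$-net $\mathcal H$ for the distance $\mu(S\triangle S')$ with*
$$\ln|\mathcal H|\le\min\Big\{v\big(C(d+1/\eta)\big)^{\frac{d-1}2},\ \ C\,N_{\mathcal M}\big(Cd/(\sigma^2\eta)\big)\ln(2/\eta)\Big\}.$$

### 3.1 Overview of the Proof of Theorem 10

The proof has four steps.

1. A tube around a boundary must fit inside $\mathcal M$. This bounds the area of the boundary by $C\sqrt d\,V/\sigma$. It also makes the mean curvature behave, in integrals, like $\sqrt d/\sigma$ rather than its pointwise bound $d/\sigma$.
2. We code boundaries in Hausdorff distance, one scale at a time. This gives part (a).
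3. We project the signed distance to the boundary onto low eigenfunctions, and show that the error cannot concentrate near the boundary. This gives part (b) for $\eta\ge d^{-3}$.
4. For smaller $\eta$, we locate the boundary coarsely by step 2, and expand the remaining displacement in eigenfunctions of a nearby boundary.

From now on we rescale so that $\sigma=1$. Then $v=V$, and (G2) and (G3) apply to $\mathcal M$ and to all boundaries. Distances are geodesic distances in $\mathcal M$, and are infinite between different components.

### 3.2 Volumes of tubes in a manifold

Let $\Sigma\neq\emptyset$ be the boundary of a cut. Choose a Borel field $\nu$ of unit normals to $\Sigma$ in $\mathcal M$, and write $y_t=\exp_y(t\nu(y))$.

**Lemma 11** *The map $(y,t)\mapsto y_t$ is a bijection from $\Sigma\times(-\frac1{10},\frac1{10})$ onto the tube $\{\operatorname{dist}(\cdot,\Sigma)<\frac1{10}\}$, and $\operatorname{dist}(y_t,\Sigma)=|t|$. For a smooth local choice of $\nu$, the signed distance $f(y_t)=t$ is smooth, with $|\nabla f|=1$ and $\|\nabla^2f\|\le2$. The volume element $J_y(t)\,dy\,dt$ satisfies*
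$$J_y(0)=1,\qquad(\ln J_y)'(t)=\Delta f(y_t),\qquad|(\ln J_y)''|\le6d.$$

**Proof:** Along a normal geodesic, the shape operators $B(t)$ of the parallel hypersurfaces satisfy the Riccati equation $B'=-B^2-\mathcal R$. By (G2), $\|B(0)\|\le1$ and $\|\mathcal R\|\le2$. Hence $\|B\|\le2$ and $\|B'\|\le6$ for $|t|\le1/6$. In particular there are no focal points in this range. The stated estimates follow, since $B$ is the Hessian of $f$ on $(\nabla f)^\perp$ and $(\ln J_y)'=\operatorname{tr}B$.

For injectivity, suppose $x=y_t=y'_{t'}$. If $y=y'$, the bound on the injectivity radius gives $t=t'$. Otherwise (G2) provides a unit-speed geodesic of $\Sigma$ from $y$ to $y'$ of length less than $0.4$. It stays within distance $0.3$ of $x$.

In that ball, $\phi=\frac12\operatorname{dist}(x,\cdot)^2$ has gradient of norm at most $0.3$, and Hessian at least $0.3\cot0.3>0.9$ by Hessian comparison. The geodesic has acceleration at most $1$ in $\mathcal M$, so $\phi$ is strictly convex along it. But its derivative vanishes at both ends, a contradiction.

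Finally, a shortest path to $\Sigma$ is a normal geodesic. This gives surjectivity and the distance formula. ∎

Fix $a=1/(40\sqrt d)$.

**Lemma 12 (Tube estimate)** *For every $|t|\le a$,*
$$\frac1V\int_\Sigma\big(1+a^2\,\Delta f(y_t)^2\big)J_y(t)\,dy\le\frac Ca .$$
*In particular, $\operatorname{vol}\Sigma\le C\sqrt d\,V$, and $\mu\{\operatorname{dist}(\cdot,\Sigma)\le h\}\le C\sqrt d\,h$ for all $h>0$.*

**Proof:** Taylor's formula for $\ln J_y$ gives, for $|r|\le a$,
$$J_y(t+r)\ge\tfrac12J_y(t)\,e^{r\Delta f(y_t)}. \tag{7}$$
Integrate over $r\in[-a,a]$ and $y\in\Sigma$. The left side gives at most $V$. On the right, use $\int_{-a}^ae^{rb}\,dr\ge2a+a^3b^2/3$.

The bound on $\operatorname{vol}\Sigma$ is the case $t=0$. The last claim follows by integrating in $t$ when $h\le a$, and is trivial when $h>a$. ∎

Call a cut *regular* if it is the closure of its interior. A component of $\partial S$ has the interior of $S$ either on exactly one side or on neither side. Deleting the components of the second kind changes $S$ by a null set and, by (G1), keeps it in $\mathcal C_\tau$. So in statements about $\mu(S\triangle S')$ we may assume that the cuts are regular. A regular cut has a global signed distance $f_S$, positive in its interior.

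### 3.3 Partitioning the class

We prove the following statement.

> (∗) For $0<h\le1$, the class $\mathcal C_\tau$ has a partition into at most $\exp\big(V(Cd/h)^{(d-1)/2}\big)$ cells such that, for $S,S'$ in the same cell, $\partial S$ and $\partial S'$ are within Hausdorff distance $h$, and $S\triangle S'\subseteq\{\operatorname{dist}(\cdot,\partial S)\le h\}$.

Here two empty boundaries count as being at distance zero. It suffices to treat $h=2^{-j}h_0$, where $h_0=10^{-3}$.

*The first scale.* Fix an $h_0/2$-net $Z$ of $\mathcal M$ as in (G3). For each $z\in Z$, record whether $z\in S$ and whether $\operatorname{dist}(z,\partial S)\le h_0/2$. There are at most $4^{|Z|}\le\exp(V(Cd)^{(d-1)/2})$ records. Cuts with equal records have boundaries within Hausdorff distance $h_0$.

*From $h$ to $h/2$.* Take a cell whose boundaries are nonempty and within distance $h$ of each other. Fix one of them, $\Sigma_0$, with normal $\nu_0$. Put $r=\sqrt h/10$. By (G3) and Lemma 12, $\Sigma_0$ has an $r$-net $Z_0$ of size at most $V(Cd/h)^{(d-1)/2}$.

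Let $\Sigma$ be any boundary in the cell, and let $y\in Z_0$. The ball of radius $1/20$ about $y$ is simply connected and lies in the tube around $\Sigma$. So it carries a signed distance $f$ to $\Sigma$. Choose its sign so that $\nabla f(y)\cdot\nu_0(y)\ge0$.

Along unit-speed geodesics of $\Sigma_0$ in this ball, $f$ is bounded by $h$ and its second derivative by $3$. Taylor's formula over length $\sqrt h$ bounds the component of $\nabla f(y)$ tangent to $\Sigma_0$ by $4\sqrt h$. Therefore
$$|f(y)|\le h,\qquad|\nabla f(y)-\nu_0(y)|\le6\sqrt h.$$
Split the first range into $16$ sets of diameter at most $h/8$. Split the second, a ball in $T_y\mathcal M$, into $C^d$ sets of diameter at most $\sqrt h$. For each $y\in Z_0$, record which sets contain $f(y)$ and $\nabla f(y)$.

Suppose that $\Sigma_1,\Sigma_2$ have equal records, and let $x\in\Sigma_2$. Then $x$ is within $h+r\le2r$ of some $y\in Z_0$. For the corresponding signed distances,
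$$\operatorname{dist}(x,\Sigma_1)=|f_1(x)-f_2(x)|\le h/8+2r\sqrt h+2(2r)^2<h/2 .$$
So the records split the cell into at most $\exp(Cd|Z_0|)$ cells of Hausdorff diameter at most $h/2$. Summing the resulting geometric series over scales gives the count in (∗).

*The symmetric difference.* Let $S,S'$ share a cell at scale $h$, and let $\operatorname{dist}(x,\partial S)>h$. If this distance is below $1/20$, move $x$ away from $\partial S$ along its normal geodesic until it equals $1/20$. Then move to a point of $Z$ within distance $h_0/2$. The whole path stays at distance more than $h$ from $\partial S$, so it meets neither $\partial S$ nor $\partial S'$. The two cuts agree on $Z$, so they agree at $x$. This proves (∗).

### 3.4 Approximating cuts by projecting onto eigenfunctions

**Lemma 13** *If $\mathcal X$ is a closed $k$-dimensional submanifold of reach at least $1$, then $N_{\mathcal X}(\lambda)\le\operatorname{vol}(\mathcal X)(k+\lambda/k)^{k/2}$.*

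**Proof:** Fix $x_0\in\mathcal X$. Put $w=x-x_0$ and $K_t(x)=(4\pi t)^{-k/2}e^{-|w|^2/(4t)}$. Let $w^\perp$ be the component of $w$ normal to $\mathcal X$ at $x$. Let $\mathbf h$ be the mean curvature vector, so that $|\mathbf h|\le k$. Direct differentiation gives
$$(\partial_t-\Delta)K_t=\Big(\frac{|w^\perp|^2}{4t^2}+\frac{\mathbf h\cdot w^\perp}{2t}\Big)K_t\ge-\frac{k^2}4K_t.$$
As $t\to0$, $K_t$ tends weakly to the unit mass at $x_0$. By the maximum principle, $e^{k^2t/4}K_t$ dominates the heat kernel started at $x_0$. Taking the trace,
$$N_{\mathcal X}(\lambda)\le\operatorname{vol}(\mathcal X)\,e^{t(\lambda+k^2/4)}(4\pi t)^{-k/2}.$$
Choose $t=k/(2\lambda+k^2/2)$. ∎

In the rest of this subsection, norms of functions are taken in $L^2(\mu)$.

**Lemma 14 (Localization)** *Let $s>0$, $L=-s^2\Delta$ and $Q=(1+L)^{-1}$. Let $W\ge1$ be a $1/s$-Lipschitz function on $\mathcal M$. For $F\in C_c^\infty(\mathbb R)$ and $u\in L^2$,*
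$$\|W^{-1}F(Q)u\|\le C_F\|W^{-1}u\|,$$
*where $C_F$ depends only on $F$.*

**Proof:** For real $u_1,u_2\in L^2$, put $w_i=Qu_i$. By the spectral theorem, $\|w_i\|\le\|u_i\|$ and $s\|\nabla w_i\|\le\|u_i\|/2$. Integration by parts gives
$$\langle(WQ-QW)u_1,u_2\rangle=s^2\int(w_1\nabla w_2-w_2\nabla w_1)\cdot\nabla W\,d\mu .$$
So the commutator $[W,Q]$ has norm at most $1$. Duhamel's formula gives $\|[W,e^{itQ}]\|\le|t|$, and Fourier inversion then gives $\|[W,F(Q)]\|\le C_F$. Finally, $W^{-1}F(Q)W=F(Q)-W^{-1}[W,F(Q)]$. ∎

**Theorem 15** *For every $S\in\mathcal C_\tau$ and $\lambda>0$, there is $p\in E_{\mathcal M}(\lambda)$ with*
$$\mu(S\triangle\{p>0\})\le\frac{Cd}{\sigma^2\lambda}.$$

**Proof:** Recall that $\sigma=1$. We may assume that $S$ is regular. We may also assume that $\Sigma=\partial S\ne\emptyset$, since otherwise the indicator of $S$ lies in $E_{\mathcal M}(0)$. Put $s=\lambda^{-1/2}$ and $h=s^2/a$, so that $h/a=1600d/\lambda$. The claim is trivial if $s>a$, so assume $s\le a$.

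Fix a smooth odd nondecreasing function $\psi$ that equals the identity on $[0,\frac12]$ and is constant on $[1,\infty]$. Let $f=f_S$ and $g=a\psi(f/a)$. Then $g$ is smooth, has the sign of $f$, and satisfies $|g|\ge\frac12\min(|f|,a)$. Its Laplacian $\psi'\Delta f+\psi''/a$ vanishes where $|f|>a$. By Lemma 12,
$$\frac1V\int_\Sigma\Delta g(y_t)^2J_y(t)\,dy\le\frac C{a^3}\qquad(|t|\le a). \tag{8}$$

Fix a smooth function $\varphi$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. With $L=-s^2\Delta$, define
$$p=\varphi(L)g\in E_{\mathcal M}(\lambda),\qquad\zeta=g-p .$$
Both $(1-\varphi(x))/x$ and $1-\varphi(x)$ are smooth functions of $1/(1+x)\in[0,1]$. Hence
$$\zeta=F_1(Q)Lg,\qquad L\zeta=F_2(Q)Lg$$
for fixed $F_1,F_2\in C_c^\infty(\mathbb R)$. In particular, (8) gives
$$\|\zeta\|^2\le Cs^4/a^2=Ch^2. \tag{9}$$

We now bound the error on each level set of $f$ separately. We claim that
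$$\frac1V\int_\Sigma\zeta(y_t)^2J_y(t)\,dy\le\frac{Ch^2}a\qquad(|t|\le a). \tag{10}$$
Fix $t$. Let $\bar f$ be $f$ clipped to $[-2a,2a]$, and let $W=1+|\bar f-t|/s$. By (8),
$$\|Lg/W\|^2\le\frac{Cs^4}{a^3}\int_{\mathbb R}\frac{dr}{(1+|r|/s)^2}\le\frac{Csh^2}a .$$
By Lemma 14, the same bound holds for $\|\zeta/W\|^2$ and $\|L\zeta/W\|^2$. It also holds for $s^2\|\nabla\zeta/W\|^2$, because integration by parts gives
$$s^2\|\nabla\zeta/W\|^2\le\|\zeta/W\|\,\|L\zeta/W\|+2s\,\|\zeta/W\|\,\|\nabla\zeta/W\|.$$

By (7), for each $y$ we have $J_y\ge J_y(t)/2$ on at least one of the intervals $[t-s,t]$ and $[t,t+s]$. Call this interval $I_y$. For $r\in I_y$ we have $W(y_r)\le2$. The fundamental theorem of calculus and the Cauchy–Schwarz inequality give
$$\zeta(y_t)^2\le\frac2s\int_{I_y}\big(\zeta^2+s^2|\nabla\zeta|^2\big)(y_r)\,dr.$$
Multiplying by $J_y(t)$ and integrating over $\Sigma$ proves (10).

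The signs of $p$ and $g$ can differ only where $|\zeta|\ge|g|$. Apply Chebyshev's inequality, using (10) and Lemma 12 on the levels $|t|\le a$, and (9) elsewhere. This gives
$$\mu(S\triangle\{p>0\})\le\frac Ca\int_{-a}^a\min\Big(1,\frac{h^2}{t^2}\Big)dt+\frac{Ch^2}{a^2}\le\frac{Ch}a.\qquad\blacksquare$$

### 3.5 Proof of Theorem 10

For part (a), apply (∗) with $h=c\eta/\sqrt d$. As the exceptional set of a cell, take the $h$-neighborhood of any one of its boundaries. By Lemma 12, it has measure at most $\eta$.

For part (b), it suffices to cover $\mathcal C_\tau$ by the stated number of sets of diameter at most $\eta$.

Let $\lambda=Cd/\eta$. By Theorem 15, every cut is within $\eta/4$ of a set $\{p>0\}$ with $p\in E_{\mathcal M}(\lambda)$. By (P2), these sets have an $\eta/4$-cover of logarithmic size $CN_{\mathcal M}(\lambda)\ln(2/\eta)$. This proves the second bound in (b). By Lemma 13, that bound is at most $V(C(d+1/\eta))^{d/2}\ln(2/\eta)$. If $\eta\ge d^{-3}$, the factor $(d+1/\eta)^{1/2}\ln(2/\eta)$ is polynomial in $d$, and the first bound follows.

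Now let $\eta<d^{-3}$. Put $h=c\eta/\sqrt d$ with $c$ small, and $s=\sqrt h$. Then $s\le\min(1/d,10^{-3})$ and $d/s\le C/\eta$. So (∗), applied at scale $s$, gives at most $\exp(V(C/\eta)^{(d-1)/2})$ cells. It remains to cover the regular cuts of one cell. A cell with empty boundaries has a single member. Otherwise fix a regular member $S_0$, with boundary $\Sigma_0$, signed distance $f_0$ and normal coordinates $y_t$.

*Reduction to functions on $\Sigma_0$.* For a regular $S$ in the cell, let $u_S$ be the restriction of $f_S$ to $\Sigma_0$. Where $|f_0|<1/20$, statement (∗) gives $|f_S-f_0|\le2s$, and Lemma 11 gives $\|\nabla^2(f_S-f_0)\|\le4$. Taylor's formula along geodesics of length $\sqrt s$ shows that $|\nabla f_S-\nabla f_0|\le6\sqrt s$ where $|f_0|\le s$. Both gradients are unit vectors, so
$$\partial_tf_S(y_t)=\nabla f_S\cdot\nabla f_0=1-\tfrac12|\nabla f_S-\nabla f_0|^2 .$$
Hence $|f_S(y_t)-t-u_S(y)|\le18h$ for $|t|\le s$.

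For two such cuts, $S\triangle S'$ lies in $\{|f_0|\le s\}$, where $J_y\le e^{2ds}\le e^2$. It meets the normal segment through $y$ in a set of length at most $|u_S(y)-u_{S'}(y)|+Ch$. By Lemma 12,
$$\mu(S\triangle S')\le C\sqrt d\,\big(\|u_S-u_{S'}\|_0+h\big), \tag{11}$$
where $\|\cdot\|_0$ is the $L^2$ norm for the uniform probability measure on $\Sigma_0$.

*Covering an ellipsoid.* On $\Sigma_0$, each $u=u_S$ satisfies $|u|\le1$, $|\nabla u|\le1$ and $\|\nabla^2u\|\le3$. The Ricci curvature of $\Sigma_0$ is at most $d$. Bochner's identity
$$\int(\Delta u)^2=\int\big(\|\nabla^2u\|_{HS}^2+\operatorname{Ric}(\nabla u,\nabla u)\big)$$
therefore gives $\|\Delta u\|_0^2\le10d$. Let $\lambda_j$ be the eigenvalues of $\Sigma_0$. In the corresponding eigenbasis, the functions $u_S$ lie in the ellipsoid with semi-axes $4\sqrt d/\max(1,\lambda_j)$.

Put $\Lambda=4\sqrt d/h$, so that $d^2\le\Lambda\le Cd/\eta$. The coordinates with $\lambda_j>\Lambda$ contribute at most $h$ to the norm. The remaining semi-axes are at least $h$. By comparison of volumes, the ellipsoid has a $2h$-cover whose logarithmic size is at most
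$$\sum_{\lambda_j\le\Lambda}\ln\frac{3\Lambda}{\max(1,\lambda_j)}=N_{\Sigma_0}(\Lambda)\ln3+\int_1^\Lambda N_{\Sigma_0}(x)\frac{dx}x .$$
Lemmas 12 and 13 give $N_{\Sigma_0}(x)\le V(C(d+x/d))^{(d-1)/2}$. Splitting the integral at $x=d^2$ bounds the whole expression by
$$V(C\Lambda/d)^{(d-1)/2}\le V(C/\eta)^{(d-1)/2}.$$
By (11), each ball of this cover corresponds to a family of cuts of diameter at most $C\sqrt d\,h\le\eta$. Multiplying by the number of cells proves Theorem 10, and with it Theorem 5. ∎

### 3.6 Learning by linear programming

We do not know how to search the net in Theorem 5(b) efficiently. At the cost of a logarithmic factor in the eigenvalue cutoff, the spectral bound can be attained by a linear program, provided the eigenfunctions can be evaluated.

**Proposition 16** *Let the labels be given by a member of $\mathcal C_\tau$. Let $\lambda=CdT\ln(2T)/\sigma^2$ and $\ell\ge CN_{\mathcal M}(\lambda)\ln(2/\epsilon)/\epsilon$. Let $\hat p$ minimize*
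$$\sum_{i=1}^\ell\big(1-(2Y_i-1)p(X_i)\big)_+$$
*over $p\in E_{\mathcal M}(\lambda)$. Then $R(\{\hat p>0\})\le\epsilon$ with probability at least $3/4$.*

**Proof:** Apply the construction in the proof of Theorem 15 to the target, and keep its notation. Pointwise,
$$\big(1-\operatorname{sgn}(g)\,p/h\big)_+\le\mathbf 1_{|g|\le2h}+\frac{(|\zeta|-|g|/2)_+}h\le\mathbf 1_{|g|\le2h}+\frac1h\min\Big(|\zeta|,\frac{\zeta^2}{|g|}\Big).$$
By (9), (10), Lemma 12 and the Cauchy–Schwarz inequality, the $\mu$-integral of the right side is at most
$$\frac{Ch}a+\frac Ca\int_{-a}^a\min\Big(1,\frac h{|t|}\Big)dt\le\frac{Ch}a\ln\frac{2a}h .$$
For our choice of $\lambda$, this is at most $1/(32T)$. So $p/h$ has expected hinge loss at most $\epsilon/32$ under $\mathcal P$.

By Markov's inequality, with probability at least $7/8$ its empirical hinge loss is at most $\epsilon/4$. In that case $R_{emp}(\{\hat p>0\})\le\epsilon/4$. By (P2), with probability at least $7/8$ every set $\{p>0\}$, $p\in E_{\mathcal M}(\lambda)$, satisfies $R-R_{emp}\le\frac12\sqrt{\epsilon R}$. Together these give $R(\{\hat p>0\})\le\epsilon$. ∎

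On the unit sphere with $\tau=1/2$, this is a linear program over polynomials, with $d^{O(T\ln 2T)}$ variables and constraints. For fixed $\rho$ and $\epsilon$, its size is polynomial in the intrinsic dimension.
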